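\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathrm{Ex}}

\title{Deterministic ternary sensing matrices of optimal density\\
beyond the square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct sparse ternary sensing matrices whose restricted isometry constants are
asymptotically the smallest that their density permits. For every $\varepsilon>0$ there is
$c>0$ such that, for every large row size $m$ and every $d\le m^{2/3-\varepsilon}$, a
deterministic polynomial-time algorithm produces a $\{0,\pm1\}$ matrix with $m$ rows, at least
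$m^{1+c}$ columns and exactly $d$ nonzero entries per column, which after normalization has
$|\delta_k-(k-1)/d|\le m^{-c}$ for all $k\le d$. Constructions based on coherence reach this
value only for $d=O(\sqrt m)$. In particular, $5k$ entries $\pm1$ per column suffice to recover
all $k$-sparse vectors, for $k$ up to $m^{2/3-\varepsilon}$.
\end{abstract}

\section{Introduction}

Compressed Sensing (CS) recovers a vector with $k$ nonzero entries from its image under an
$m\times M$ matrix with $m<M$. Recovery is guaranteed when the matrix has the Restricted
Isometry Property (RIP), that is, when its restricted isometry constants $\delta_k$ are small.
The cost of storing and applying the matrix depends on its density, the fraction of its entries
that are nonzero. If the entries are binary ($0,1$) or ternary ($0,\pm1$), no multiplications
are needed. One therefore looks for deterministic binary or ternary matrices of a prescribed row
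size, with low density and RIP of high order.

DeVore \cite{DeVore} obtained binary matrices from polynomials over finite fields. Amini and
Marvasti \cite{AM} and Fickus, Mixon and Tremain \cite{FMT} obtained ternary ones by inserting
sign patterns into binary matrices. Sasmal, Naidu, Sastry and Jampana \cite{SNSJ}, whose work is
our starting point, composed binary matrices to reach every row size other than $p,p^2,pq$
($p,q$ prime). With column weight $d$ (the number of nonzero entries per column) and overlap
$r\ge1$, their Theorem 3.2 gives $\delta_k\le(k-1)r/d$. All these estimates come from
coherence, so they are useful only for $k=O(\sqrt m)$. For binary matrices this limit is real
\cite{Chandar}.

Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} passed the square-root barrier,
reaching $k=m^{1/2+\varepsilon_0}$ for a very small $\varepsilon_0$; see also \cite{FKS}.
Recently K\"ummerle and Mixon \cite{KM} reached $k=m^{2/3-o(1)}$. These results give up both low
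density and simple entries: the columns in \cite{BDFKK} are complex chirps, and those in
\cite{KM} come from a Cholesky factorization. Arranging copies of the latter block-diagonally
guarantees only column weight $k^{3/2+o(1)}$. We know of no earlier explicit RIP matrices with
$M/m\to\infty$, order $k$ much larger than $\sqrt m$, and column weight $O(k)$.

Our contribution is the following.
\begin{itemize}
\item For every large $m$ and every $d\le m^{2/3-\varepsilon}$, we construct a ternary matrix of
row size $m$, column weight $d$ and column size at least $m^{1+c}$, with
$\delta_k\le (k-1)/d+m^{-c}$ for all $k\le d$ (Theorem \ref{thm:main}).
\item Every ternary matrix of this size and column weight has $\delta_k\ge(k-1)/d-m^{-c}$. Hence
our density is optimal, including the leading constant (Theorem \ref{thm:lower} and Corollary
\ref{cor}).
\end{itemize}
Thus the best case $r=1$ of the bound in \cite{SNSJ} can be achieved, up to a vanishing error,
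throughout the range of exponents reached in \cite{KM}.

Several ideas are borrowed. Combining expanding partitions with local Hadamard transforms goes
back to work on Euclidean sections \cite{Indyk,GLR}, and so does the use of tensor powers of a
small subspace \cite{IS}. Following a spectral expander by a stronger small one is the zig-zag
idea of \cite{CRVW}. Point--line incidences were used for hashing in \cite{Zuckerman}.

Section 2 collects definitions and quoted results. Section 3 gives the construction and its
analysis. Section 4 passes to general row sizes, Section 5 proves optimality, and Section 6
contains concluding remarks.

\section{Basics of Compressed Sensing}

Let $\Phi$ be a ternary $m\times M$ matrix of column weight $d$, so that its density is $d/m$.
We write $\delta_k=\delta_k(\Phi)$ for the least $\delta$ such that
\[
(1-\delta)\|x\|^2\le d^{-1}\|\Phi x\|^2\le(1+\delta)\|x\|^2
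\]
for all $x$ with at most $k$ nonzero entries. Norms without a subscript are Euclidean or
spectral. If $\delta_{2k}<\sqrt2-1$, then $\ell_1$ minimization recovers every $k$-sparse $x$
from $\Phi x$ \cite{Candes}.

The coherence $\mu$ is the largest absolute inner product of two distinct normalized columns.
Gershgorin's theorem gives $\delta_k\le(k-1)\mu$. By Welch's bound, $\mu\ge(2m)^{-1/2}$ when
$M\ge2m$, which explains the square-root barrier.

We use Weil's bound \cite{Weil}: if $p$ is prime and $f\in\F_p[u]$ has $1\le\deg f<p$, then
$|\sum_u \exp(2\pi i f(u)/p)|\le(\deg f)\sqrt p$. We also use three further results.

\begin{proposition}[Stevens and de Zeeuw \cite{SdZ}]\label{SdZ}
There are absolute constants $c_0,C_0>0$ such that, for prime $p$ and $s\le c_0p^{15/11}$, any
$s$ points and $s$ lines in $\F_p^2$ have at most $C_0s^{22/15}$ incidences.
\end{proposition}

\begin{proposition}[Guruswami, Umans and Vadhan {\cite[Theorem 3.3]{GUV}}]\label{GUV}
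Let $I$ be irreducible of degree $\ell$ over $\F_Q$, and let $h,i$ be positive integers. For a
polynomial $f$ of degree less than $\ell$, put $f_u=f^{h^u}\bmod I$. If $\E$ is a set of at most
$h^i$ such polynomials, then
\[
\bigl|\{(s,f_0(s),\dots,f_{i-1}(s)):f\in\E,\ s\in\F_Q\}\bigr|\ge\bigl(Q-(\ell-1)(h-1)i\bigr)|\E|.
\]
\end{proposition}

Write $\chi_\xi(A)=(-1)^{\xi\cdot A}$ for binary vectors $\xi,A$. All $L^\rho$ norms are taken
with respect to the uniform probability measure.

\begin{proposition}[Bourgain \cite{Bourgain}, for the Walsh system]\label{Lambda}
For $2<\rho<\infty$ there is $C_\rho$ such that, for every $a$, some $\Omega_0\subset\F_2^a$
with $|\Omega_0|\ge2^{2a/\rho}$ satisfies
$\|\sum_{\xi\in\Omega_0}u_\xi\chi_\xi\|_{L^\rho}\le C_\rho\|u\|$ for all $u$.
\end{proposition}

\section{Construction procedure}

As in \cite{SNSJ}, the matrix consists of $d$ row blocks, and each column has one nonzero entry
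in each block. The plan is to hash the columns into buckets, in most of which a sparse vector
has so few entries that coherence applies. The hash has many seeds. We take them to be the
frequencies of a Walsh transform acting on part of the column index, so that they cost only a
constant factor in the column-to-row ratio. In the overloaded buckets, Proposition \ref{Lambda}
confines the error to a few rows, and these rows contribute the term $k/d$.

Fix an integer $K\ge100$ and define the constants
\begin{gather*}
n=3K+7,\qquad J=4K+1,\qquad w_i=2^{i-1}\ (1\le i<J),\qquad w_J=2K\cdot2^{4K},\\
w=w_1+\dots+w_J,\qquad e=4000w_J,\qquad \ell=8000K,\qquad \nu=e(n+1),\qquad \alpha=\frac1{200Ke}.
\end{gather*}
Put $\rho=2/(1-\alpha)$. Choose a positive integer $a$ such that $\alpha a$ is an integer and
$C_\rho^{2/a}\le2^{\alpha^2/4}$. Fix $\Omega_0\subset\F_2^a$ of size exactly $2^{(1-\alpha)a}$
satisfying the inequality of Proposition \ref{Lambda}. This finite set depends only on $K$, as
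do all implied constants in this section.

The growing parameter is $z$, a sufficiently large power of $2^a$. Put
\[
g=z^5,\quad q=z^{100},\quad b=q^w,\quad Q=q^{w_J},\quad h=Q^{\frac12-\frac1{2K}},\quad
N=Q^\ell=q^{2Ke},\quad D=N/z.
\]
These are powers of $2$, and $N^\alpha=z$. Choose primes $r\in(q/4,q/2]$ and $p\in(q^e/2,q^e]$,
and an integer $t$ with
\begin{equation}\label{eq:t}
z^{6-\alpha/4}\le t\le z^{6-\alpha/8}.
\end{equation}
The column weight will be $d=tbD$. Since $w<2w_J$, we have
\begin{equation}\label{eq:sizes}
b\le p^{1/1000},\qquad p^{2K}\le N\le d,\qquad 2d\le p^{2K+1}\le r^\nu.
\end{equation}
Let $\Sigma_i$ be the binary vector space of size $q^{w_i}$, and let
$\Sigma=\Sigma_1\times\dots\times\Sigma_J$, so that $|\Sigma|=b$. By fixed injections we regard
$\Sigma$ and each $\Sigma_i$ with $i<J$ as subsets of $\F_p$, and we identify $\Sigma_J$ with
$\F_Q$. Over any field, put
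\[
\Gamma_\kappa(u_1,\dots,u_s)=\sum_{i=1}^s(u_i,u_i^2,\dots,u_i^\kappa).
\]

\medskip\noindent\textbf{Step-1 (columns).}
The columns are indexed by $(U,v,y)\in\F_r^w\times\F_r^\nu\times\F_g^2$. Writing each coordinate
of $U$ with $\log_2q$ bits, we also regard $U=(U_1,\dots,U_J)$ as an element of $\Sigma$. For
$j\in\{1,\dots,t\}\subset\F_r$, the \emph{$j$-label} of the column is
\[
V=v+j\,\Gamma_\nu(U),
\]
where $\Gamma_\nu$ is applied to the $w$ coordinates of $U$ in $\F_r$. As $r^e<p$, we may fix an
injection $V\mapsto(X,Z)$ of $\F_r^\nu$ into $\F_p^n\times\F_p$.

\medskip\noindent\textbf{Step-2 (buckets and positions).}
Let $\omega=(\omega_1,\dots,\omega_J)\in\Sigma$ and $X_0=X$. For $i=1,\dots,2K$ write
$X_{i-1}=(v',a_1,a_2,a_3)$ with $v'\in\F_p^{n-i-2}$, record $a_3$, and put
\begin{equation}\label{eq:round}
X_i=\bigl(v'+\omega_{2i-1}\Gamma_{n-i-2}(a_1,a_2,a_3),\ a_1+\omega_{2i}a_3,\
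a_2+\omega_{2i}a_3^2\bigr)\in\F_p^{n-i}.
\end{equation}
By a fixed injection, encode the $2K$ recorded values as a polynomial $f$ of degree less than
$\ell$ over $\F_Q$. The maps $f\mapsto f_u(\omega_J)$ of Proposition \ref{GUV} are
$\F_2$-linear, because $h$ is a power of $2$. By successively extending a set of independent
linear forms, we find an $\F_2$-linear bijection $f\mapsto A=(A_1,\dots,A_\ell)\in\F_Q^\ell$
such that, for every $i$, the prefix $A_{\le i}=(A_1,\dots,A_i)$ determines
$f_0(\omega_J),\dots,f_{i-1}(\omega_J)$.

We call $A$ the \emph{position} of $V$ under $\omega$. Its \emph{bucket} is
\[
B=\bigl(X_{2K},\ \pi_\omega(X,Z)\bigr)\in\F_p^{K+8},\qquad
\pi_\omega(X,Z)=Z+\sum_{i=1}^nX^{(i)}\omega^i,
\]
where the $X^{(i)}$ are the coordinates of $X$. For fixed $\omega$, the pair $(X_{2K},A)$
determines $X$, and the pair $(B,A)$ determines $V$.

\medskip\noindent\textbf{Step-3 (signs).}
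View $\F_Q$ as a product of copies of $\F_2^a$, and let $\Omega\subset\F_Q$ be the corresponding
power of $\Omega_0$. Then $|\Omega|^\ell=D$. The row blocks are indexed by the $d$ triples
$\beta=(j,\omega,\xi)\in\{1,\dots,t\}\times\Sigma\times\Omega^\ell$. Fix a constant integer
$\Delta$ with $g^\Delta\ge z^6bD$. Assign to the blocks distinct polynomials $\phi_\beta$ over
$\F_g$, of degree at most $\Delta$ and with zero constant term. Put
$c_\beta(y)=y_2+\phi_\beta(y_1)$.

Choose signs $\sigma_0(\xi,y)$ and $\sigma_i(\xi_{>i},A_{\le i})$, $1\le i\le\ell$, by Lemma
\ref{lem:signs} below, and put
\[
\psi_\xi(A)=\prod_{i=1}^\ell\chi_{\xi_i}(A_i)\,\sigma_i(\xi_{>i},A_{\le i}).
\]

\medskip\noindent\textbf{Step-4 (the matrix).}
The rows within each block are indexed by $\F_p^{K+8}\times\F_g$. The entries are defined by the
following pseudo code.
\begin{center}
\begin{tabular}{|ll|}
\hline
1.&\textbf{Input:} a column $(U,v,y)$ and a block $\beta=(j,\omega,\xi)$\\
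2.&Compute the $j$-label $V$ of the column\\
3.&Compute the bucket $B$ and the position $A$ of $V$ under $\omega$\\
4.&\textbf{Output:} $\chi_\omega(U)\,\sigma_0(\xi,y)\,\psi_\xi(A)$ in row $(B,c_\beta(y))$ of the
block,\\
&and zero in its other rows\\
\hline
\end{tabular}
\end{center}
Call the resulting matrix $\Phi$. It has $m'=dgp^{K+8}$ rows and $M'=r^{w+\nu}g^2$ columns.
Since $r^{w+\nu}\ge4^{-w-\nu}bp^{n+1}$ and $p^{2K}\ge2^{-2K}N$, the ratio $M'/m'$ is at least a
constant multiple of $gN/(tD)=z^6/t$. By \eqref{eq:t} and \eqref{eq:sizes}, for some $c_K>0$,
\begin{equation}\label{eq:dims}
m'\le dp^{K+9}\le d^{\frac32+\frac9{2K}},\qquad M'/m'\ge c_Kz^{\alpha/8}.
\end{equation}

\subsection{Loads of the buckets}

Call a family of maps $(\pi_s)$ with a common domain \emph{$(\kappa,\lambda,\theta)$-balanced}
if the following holds for every subset $\E$ of the domain with $|\E|\le\kappa$. Each $x\in\E$
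can be given a set $\Ex(x)$ of at most $\lambda$ \emph{exceptional} seeds $s$, so that for every
$s$, each fibre of $\pi_s$ contains at most $\theta$ points $x\in\E$ with $s\notin\Ex(x)$. A
fibre is \emph{heavy} for $\E$ if it contains more than $\theta$ points of $\E$.

\begin{lemma}\label{lem:peel}
Suppose that every nonempty $\E$ with $|\E|\le\kappa$ has a point that lies in a heavy fibre for
at most $\lambda$ seeds. Then the family is $(\kappa,\lambda,\theta)$-balanced.
\end{lemma}

\begin{proof}
Remove such a point, declare those seeds exceptional for it, and repeat with the remaining set.
Fix $s$ and a fibre of $\pi_s$, and consider the points of the fibre for which $s$ is not
exceptional. When the first of them was removed, all of them were present and the fibre was not
heavy. So there are at most $\theta$ of them.
\end{proof}

\begin{lemma}\label{lem:bal}
The following families are balanced.
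\begin{enumerate}
\item[(a)] Let $p'>\kappa$ be prime, and let $s$ range over $\tau$ elements of $\F_{p'}$. The
maps $(v,u)\mapsto v+s\Gamma_\kappa(u)$ on $\F_{p'}^\kappa\times\F_{p'}^{i}$ are
$\bigl(p'^\kappa,1,2\tau^2(\kappa\sqrt{p'})^i\bigr)$-balanced.
\item[(b)] Let $s$ range over $\tau\le p^{1/1000}$ elements of $\F_p$. The maps
$(a_1,a_2,a_3)\mapsto(a_1+sa_3,a_2+sa_3^2)$ on $\F_p^3$ are $(p^{1.503},1,p^{0.485})$-balanced.
\item[(c)] For $1\le i\le\ell$, the maps $f\mapsto(f_0(s),\dots,f_{i-1}(s))$, $s\in\F_Q$, are
$(h^i,2\ell^2h,1)$-balanced.
\item[(d)] The maps $\pi_\omega$, $\omega\in\Sigma$, of Step-2 are $(2d,n,D)$-balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case let $\theta$ be the third parameter, and suppose that $\E$ violates the hypothesis
of Lemma \ref{lem:peel}. For each seed $s$, the set $H_s$ of values with a heavy fibre has size
at most $|\E|/\theta$. In (a) and (b), there are then seeds $s\ne s'$ such that at least
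$|\E|/\tau^2$ points are mapped into both $H_s$ and $H_{s'}$.

(a) The number of points mapped into both sets is the number of pairs $(v,u)$ with $v\in H_s$
and $v+(s'-s)\Gamma_\kappa(u)\in H_{s'}$. Expand this count in characters of $\F_{p'}^\kappa$.
For a nontrivial character, the sum over $u$ is a product of $i$ Weil sums. By Parseval's
identity the count is at most
\[
p'^{\,i-\kappa}|H_s||H_{s'}|+(\kappa\sqrt{p'})^i\sqrt{|H_s||H_{s'}|}
\le|\E|\Bigl(\frac1{4\tau^4}+\frac1{2\tau^2}\Bigr)<\frac{|\E|}{\tau^2},
\]
a contradiction.

(b) Put $\gamma=s'-s$. The two images $P,P'$ of a point determine it and satisfy
$(P_1'-P_1)^2=\gamma(P_2'-P_2)$. Equivalently, the point $(P_1',\gamma P_2'-P_1'^2)$ lies on the
line with slope $-2P_1$ and intercept $P_1^2+\gamma P_2$. Distinct $P'$ give distinct points,
and distinct $P$ give distinct lines. As $1<|\E|/\theta\le p^{1.018}$, Proposition \ref{SdZ}
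gives $|\E|/\tau^2=O((|\E|/\theta)^{22/15})$. Hence $\theta=O(p^{0.002+0.476})$, which is false
for large $p$.

(c) By Proposition \ref{GUV}, the $Q|\E|$ pairs $(f,s)$ have at least $(Q-\ell^2h)|\E|$ distinct
images. So at least $(Q-2\ell^2h)|\E|$ pairs share their image with no other pair. Some $f\in\E$
is therefore alone in its fibre for all but $2\ell^2h$ seeds, a contradiction.

(d) A point $(X,Z)$ is determined by $n+1$ of the values $\pi_\omega(X,Z)$. Over all seeds there
are at most $2db/D=2tb^2\le b^3$ heavy fibres. Thus $|\E|\le b^{3(n+1)}<D$, and no fibre is
heavy, a contradiction.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $\E\subset\F_p^n$ with $|\E|\le p^{2K+1}$, and put $W=N^{1/2-1/K}$. There are sets
$\Ex_i(X,\omega_{<i})\subset\Sigma_i$, for $X\in\E$, of size at most $1$ if $i<J$ and at most
$2\ell^3h$ if $i=J$, with the following property. Call $X$ \emph{good} for $\omega$ if
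$\omega_i\notin\Ex_i(X,\omega_{<i})$ for all $i$. Then for $0\le i<\ell$, each good $X$ shares
$(X_{2K},A_{\le i})$ with fewer than $W/h^i$ other good points.
\end{lemma}

\begin{proof}
Reveal the seeds in order, and discard a point as soon as one of its exceptional seeds occurs.
Its later exceptional sets are empty. Put $W_i=p^{(1/2-1/K)i}$. We arrange that, after round $i$
of \eqref{eq:round}, each value of $X_i$ is taken by at most $W_i$ surviving points. This is
clear for $i=0$.

In round $i$, call a value of $X_{i-1}$ \emph{popular} if it is taken by more than $W_{i-1}/p$
survivors. The number of popular values is at most
\[
p^{2K+2-(1/2-1/K)(i-1)}\le p^{n-i-2},
\]
since $i\le2K$ and $n=3K+7$. Apply Lemma \ref{lem:bal}(a) to the popular values, with seed
$\omega_{2i-1}$. Each point inherits the exceptional seed, if any, of its value. Once
$\omega_{2i-1}$ is revealed, at most $2p^{0.002}(n\sqrt p)^3\le p^{1.503}$ remaining popular
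values have any given first component in \eqref{eq:round}. Within such a class a value is
determined by $(a_1,a_2,a_3)$, so we may apply Lemma \ref{lem:bal}(b) to each class, with seed
$\omega_{2i}$.

A value of $X_i$ has $p$ preimages $X_{i-1}$, and at most $p^{0.485}$ of these are popular
values that still remain. The number of survivors taking it is therefore at most
$W_{i-1}+p^{0.485}W_{i-1}\le W_i$, because $K\ge100$.

After round $2K$, each value of $X_{2K}$ is taken by at most $W_{2K}\le W$ survivors, and these
have distinct polynomials $f$. For each $1\le i<\ell$, split them into at most
$\lceil W/h^i\rceil$ groups of size at most $h^i$, and apply Lemma \ref{lem:bal}(c) to every
group. Let $\Ex_J$ be the union over $i$ of the resulting exceptional sets. Good points in the
same group have different prefixes $A_{\le i}$. Since $\lceil W/h^i\rceil-1<W/h^i$, the lemma
follows.
\end{proof}

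\subsection{Properties of the signs}

\begin{lemma}\label{lem:signs}
In time polynomial in $z$, one can choose the signs of Step-3 so that:
\begin{enumerate}
\item[(a)] if $A,A'$ first differ in coordinate $i$, then
$|\sum_\xi\psi_\xi(A)\psi_\xi(A')|\le z|\Omega|^{(\ell+i)/2}$;
\item[(b)] for all $j,\omega,A,A'$ and $y\ne y'$, with $\beta=(j,\omega,\xi)$,
\[
\Bigl|\sum_{\xi:\ c_\beta(y)=c_\beta(y')}\sigma_0(\xi,y)\sigma_0(\xi,y')\psi_\xi(A)\psi_\xi(A')
\Bigr|\le z\sqrt D.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First take the signs to be independent and uniform. In (a), condition on all signs except the
$\sigma_i$. The sum is then a combination of the $|\Omega|^{\ell-i}$ independent signs
$\sigma_i(\xi_{>i},A_{\le i})\sigma_i(\xi_{>i},A'_{\le i})$, with coefficients of absolute value
at most $|\Omega|^i$. In (b), conditioning on all signs except the $\sigma_0$ leaves a sum of at
most $D$ independent signs. By Khintchine's inequality for the $2s$-th moment and Markov's
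inequality, each condition fails with probability at most $(2s)^sz^{-2s}$. There are $z^{O(1)}$
conditions, so for a large constant $s$ they all hold with positive probability.

These moments are unchanged if the signs are only $4s(\ell+1)$-wise independent. Such signs have
an explicit sample space of size $z^{O(1)}$ \cite{ABI}. We search this space, checking the
conditions directly.
\end{proof}

\begin{lemma}\label{lem:spread}
For any choice of signs, any $\varphi=\sum_\xi u_\xi\psi_\xi$ and any
$\mathcal A\subset\F_Q^\ell$ with $|\mathcal A|\le2D$,
\[
\sum_A\varphi(A)^2\le N\|u\|^2,\qquad
\sum_{A\in\mathcal A}\varphi(A)^2\le2z^{-3\alpha/4}N\|u\|^2.
\]
\end{lemma}

\begin{proof}
Suppose that a set of characters satisfies
$\|\sum u_\eta\chi_\eta\|_{L^\rho}\le\Lambda\|u\|$, and let the $\varphi_\eta$ be functions of a
separate variable. Applying this inequality pointwise, and then the triangle inequality in
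$L^{\rho/2}$, gives
\begin{equation}\label{eq:mink}
\Bigl\|\sum_\eta\chi_\eta\varphi_\eta\Bigr\|_{L^\rho}^2
\le\Lambda^2\sum_\eta\|\varphi_\eta\|_{L^\rho}^2.
\end{equation}
By iteration, $\Omega$ admits the constant $\Lambda=C_\rho^{(\log_2Q)/a}$.

Now $\varphi$ is obtained from the constants $\varphi_\xi=u_\xi$ by the recursion
\[
\varphi_{\xi_{>i}}(A_{\le i})=\sigma_i(\xi_{>i},A_{\le i})
\sum_{\xi_i\in\Omega}\chi_{\xi_i}(A_i)\,\varphi_{\xi_{\ge i}}(A_{<i}),\qquad i=1,\dots,\ell.
\]
The sign in front does not affect any norm. Using \eqref{eq:mink} $\ell$ times, we get
\[
\|\varphi\|_{L^\rho}^2\le C_\rho^{2(\log_2N)/a}\|u\|^2\le N^{\alpha^2/4}\|u\|^2
=z^{\alpha/4}\|u\|^2.
\]
Since $1-2/\rho=\alpha$, H\"older's inequality bounds the sum over $\mathcal A$ by
$N(2/z)^\alpha\|\varphi\|_{L^\rho}^2$. This proves the second claim. The same recursion with
exponent $2$ and $\Lambda=1$ proves the first.
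\end{proof}

\subsection{The restricted isometry property}

\begin{theorem}\label{thm:rip}
For $k\le2d$, every $k$-sparse unit vector $x$ satisfies
\[
1-O(z^{-\alpha/4})\le\frac{\|\Phi x\|^2}{d}\le1+\frac kd+O(z^{-\alpha/4}).
\]
\end{theorem}

\begin{proof}
Let $S$ be the support of $x$, and put
\[
\hat x(j,\omega,V,y)=b^{-1/2}\sum_U\chi_\omega(U)\,x\bigl(U,V-j\Gamma_\nu(U),y\bigr).
\]
For each $j$ this transform is an isometry, so $\|\hat x\|^2=t$. Let $T$ be the matrix with the
same rows as $\Phi$ whose column $(j,\omega,V,y)$ has, for each $\xi$, the entry
$\sigma_0(\xi,y)\psi_\xi(A)/\sqrt{tD}$ in row $(B,c_\beta(y))$ of block $\beta=(j,\omega,\xi)$,
and is zero elsewhere. Then $d^{-1/2}\Phi x=T\hat x$.

A \emph{cell} is a quadruple $(j,\omega,B,y)$. Each column of $T$ belongs to one cell, and the
columns in a cell have distinct positions. We say that row $(B,c)$ of block
$\beta=(j,\omega,\xi)$ \emph{meets} the $g$ cells $(j,\omega,B,y)$ with $c_\beta(y)=c$. Two
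distinct rows meet at most $\Delta$ common cells. Indeed, rows of the same block meet none, and
$\phi_\beta-\phi_{\beta'}$ is nonconstant when $\beta\ne\beta'$.

For a vector $u$ indexed by rows and a cell $C$, let $u_C$ be the restriction of $u$ to the rows
that meet $C$. Then $\sum_C\|u_C\|^2=g\|u\|^2$. By Lemma \ref{lem:spread} and $N/(tD)=z/t$,
\begin{equation}\label{eq:cell}
\|(T^{\mathsf T}u)|_C\|^2\le\frac zt\|u_C\|^2,\qquad
\|(T^{\mathsf T}u)|_{C'}\|^2\le\frac{2z^{1-3\alpha/4}}t\|u_C\|^2
\end{equation}
for every set $C'$ of at most $2D$ columns in $C$. In particular,
$\|T\|^2\le gz/t\le z^{\alpha/4}$.

\medskip\noindent\textbf{Part 1: the good coordinates.}
Let $\E_j$ be the set of $j$-labels of the columns in $S$. Apply Lemma \ref{lem:hash} to the set
of their $X$-components. For $V\in\E_j$, call $(j,\omega,V,y)$ \emph{good} if the $X$-component
of $V$ is good for $\omega$, and \emph{bad} otherwise. Let $G$ be the restriction of $\hat x$ to
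the good coordinates.

The columns of $\sqrt t\,T$ are unit vectors, and two of them are orthogonal unless they share
$(j,\omega,B)$. Fix a good column, and sum the absolute values of its inner products with the
other good columns. By Lemmas \ref{lem:hash} and \ref{lem:signs}(b), those with a different $y$
contribute at most
\[
g^2W\cdot zD^{-1/2}\le z^{12}N^{-1/K}.
\]
Now consider those with the same $y$ whose position first differs in coordinate $i$. By Lemmas
\ref{lem:hash} and \ref{lem:signs}(a), and since $(Q/|\Omega|)^\ell=z$, they contribute at most
\[
\frac W{h^{i-1}}\cdot z^{3/2}Q^{-(\ell-i)/2}
=z^{3/2}Q^{\frac12-\frac\ell K+\frac{i-1}{2K}}\le z^{3/2}Q^{-3999}.
\]
The total is $O(1/z)$, so Gershgorin's theorem gives
\begin{equation}\label{eq:good}
\|TG\|^2=(1+O(1/z))\,\|G\|^2/t.
\end{equation}

\medskip\noindent\textbf{Part 2: most of $x$ avoids the bad coordinates.}
For every $i\le J$ and every fixed $(U_{>i},y)$, apply Lemma \ref{lem:bal}(a), with seed $j$, to
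the set of pairs $(v,U_{\le i})$ for which $(U,v,y)\in S$. This is allowed by \eqref{eq:sizes}.
Each column in $S$ receives at most $J$ exceptional values of $j$ in total. Write
$x=x_j'+x_j''$, where $x_j''$ is the part on the columns for which $j$ is exceptional. Then
\begin{equation}\label{eq:exc}
\sum_j\|x_j''\|^2\le J,\qquad \sum_j|\operatorname{supp}x_j''|\le2Jd.
\end{equation}
Moreover, $x_j'$ has at most $\theta_i=O(t^2q^{(w_1+\dots+w_i)/2})$ nonzero entries with given
$j$-label, $y$ and $U_{>i}$. Write $\hat x=\hat x'+\hat x''$, where the $j$-th components of
$\hat x'$ and $\hat x''$ are the transforms of $x_j'$ and $x_j''$.

Fix $j,V,y$ and $i$. We estimate the fraction of $\sum_\omega\hat x'(j,\omega,V,y)^2$ that lies
on the event $\omega_i\in\Ex_i(X,\omega_{<i})$. This event does not involve $\omega_{>i}$. By
Parseval's identity in $\omega_{>i}$, it suffices to treat each $U_{>i}$ separately. By the
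Cauchy--Schwarz inequality, a single value of $\omega_{\le i}$ then carries a fraction at most
$\theta_iq^{-(w_1+\dots+w_i)}$. The event therefore carries a fraction at most
\[
\theta_i\,q^{-w_i}\max|\Ex_i|=O(t^2q^{-1/2}).
\]
For $i<J$ the last bound holds because $w_1+\dots+w_i=2w_i-1$. For $i=J$ it holds because
$hq^{w/2-w_J}=q^{-(2^{4K}+1)/2}$. Summing over $i,j,V,y$, the restriction $F_1$ of $\hat x'$ to
the bad coordinates satisfies $\|F_1\|^2=O(t^3q^{-1/2})=O(z^{-32})$.

\medskip\noindent\textbf{Part 3: the rest of $x$.}
Apply Lemma \ref{lem:bal}(d) to each $\E_j$, and call $(j,\omega,V,y)$ \emph{crowded} if
$\omega$ is exceptional for $V$. Each $(j,V,y)$ is crowded for at most $n$ values of $\omega$.
Each cell has at most $D$ uncrowded columns with $V\in\E_j$. Call $(j,V,y)$ \emph{thick} if
$x_j''$ has more than $b/z$ nonzero entries with $j$-label $V$ and last index $y$. By
\eqref{eq:exc}, there are at most $2JtDz$ thick triples.

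Let $F_2$ be the restriction of $\hat x''$ to the bad coordinates that are crowded and not
thick. Let $H$ be its restriction to all other bad coordinates. For a triple that is not thick,
the Cauchy--Schwarz inequality shows that each $\omega$ carries at most a fraction $1/z$ of the
squared norm. Hence $\|F_2\|^2\le nJ/z$. With $F=F_1+F_2$ we have
\[
\hat x=G+F+H,\qquad\|F\|^2=O(1/z),\qquad\|H\|^2\le J.
\]
As $G$ and $F+H$ have disjoint supports, $\|G\|^2=t-O(1)$. By \eqref{eq:good} and the bound on
$\|T\|$,
\begin{equation}\label{eq:GF}
\|TG\|=1+O(1/z),\qquad\|TF\|=O(z^{-1/4}).
\end{equation}

Call a cell \emph{dense} if it contains more than $2D$ points of $\operatorname{supp}H$. More
than $D$ of these points are crowded and thick. There are at most $2nJtDz$ such coordinates in
all, so there are at most $2nJtz\le2nJz^7$ dense cells.

Let $\mathcal R$ be the set of rows that meet more than $z^4$ dense cells. Then
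$|\mathcal R|<s$, where $s=4nJz^3$. Otherwise $s$ of these rows would together meet more than
$sz^4-s^2\Delta/2\ge2nJz^7$ dense cells.

Let $u$ be a unit vector that vanishes on $\mathcal R$. Then
$\sum_{C\text{ dense}}\|u_C\|^2\le z^4$, and \eqref{eq:cell} gives
\[
\|(T^{\mathsf T}u)|_{\operatorname{supp}H}\|^2\le\frac zt\bigl(z^4+2z^{-3\alpha/4}g\bigr)
=O(z^{-\alpha/2}).
\]
By duality,
\begin{equation}\label{eq:H}
\|(TH)|_{\mathcal R^c}\|=O(z^{-\alpha/4}).
\end{equation}

\medskip\noindent\textbf{Part 4: conclusion.}
A row of $T$ is nonzero on at most $gW$ good columns, all with the same $j$. So each entry of
$TG$ has square at most $gW/(tD)$, and
$\|(TG)|_{\mathcal R}\|^2\le|\mathcal R|gW/(tD)=O(z^{-2})$. Together with \eqref{eq:GF} and
\eqref{eq:H}, this gives
\[
d^{-1}\|(\Phi x)|_{\mathcal R^c}\|^2=1+O(z^{-\alpha/4}).
\]

Finally, consider the submatrix of $\Phi$ with rows $\mathcal R$ and columns $S$. Each of its
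rows has squared norm at most $k$. A cell corresponds to at most $bN$ columns of $\Phi$, so two
distinct rows have inner product at most $\Delta bN$ in absolute value. Gershgorin's theorem,
applied to the Gram matrix of these rows, yields
\[
d^{-1}\|(\Phi x)|_{\mathcal R}\|^2\le\frac{k+|\mathcal R|\Delta bN}{d}
=\frac kd+\frac{|\mathcal R|\Delta z}{t}=\frac kd+O(1/z).
\]
Adding the two contributions proves the theorem.
\end{proof}

\noindent\textbf{Remark-1:} The two sides of Theorem \ref{thm:rip} differ. Low density makes the
matrix stretch some sparse vectors, but it shrinks none of them appreciably.

\section{An application: general row sizes and densities}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $c>0$ and $m_0$ with the following property. For all
integers $m\ge m_0$ and $1\le d\le m^{2/3-\varepsilon}$, one can construct, deterministically
and in time polynomial in $m$, a ternary $m\times M$ matrix with $M\ge m^{1+c}$, with exactly $d$
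nonzero entries in each column, and with
\[
\delta_k\le\frac{k-1}d+m^{-c}\qquad(1\le k\le d).
\]
\end{theorem}

\begin{proof}
\textbf{Case 1:} $d\le m^{1/3}$. Here the classical construction \cite{DeVore} suffices. Take a
prime $p$ with $m/(2d)<p\le m/d$, and a set $\mathcal D$ of $d$ elements of $\F_p$. As columns
take the indicator vectors, in $\mathcal D\times\F_p$, of the graphs of the $p^2>m^{4/3}/4$
affine functions. Any two overlap in at most one row, so $\delta_k\le(k-1)/d$. Append zero rows
to reach row size $m$.

\textbf{Case 2:} $d>m^{1/3}$. Take $K\ge\max(100,2/\varepsilon)$. Since $bD$ is a fixed power of
$z$, there is a largest power $z$ of $2^a$ with $2z^{6-\alpha/4}bD\le d$. This $z$ lies between
two fixed positive powers of $m$. Put $t=\lfloor d/(bD)\rfloor$. By maximality,
$t=O(z^{6-\alpha/4})$, so both $t$ and $t+1$ satisfy \eqref{eq:t} for large $m$.

Construct the matrix $\Phi^+$ of Section 3 with parameter $t+1$. Its blocks with $j\le t$ form a
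matrix $\Phi^-$ of the same kind with parameter $t$. Delete blocks with $j=t+1$ from $\Phi^+$
until exactly $d$ blocks remain, and call the result $\Phi$. Then
$\|\Phi^-x\|\le\|\Phi x\|\le\|\Phi^+x\|$ for all $x$, and the three column weights agree up to a
factor $1+O(1/t)$. Hence $\Phi$ satisfies the conclusion of Theorem \ref{thm:rip} for $k\le d$.

As in \eqref{eq:dims}, $\Phi$ has $m'\le d^{3/2+9/(2K)}\le m$ rows, because
\[
\Bigl(\frac23-\varepsilon\Bigr)\Bigl(\frac32+\frac9{2K}\Bigr)
\le1-\frac{3\varepsilon}2+\frac3K\le1.
\]
Form the block-diagonal matrix with $\lfloor m/m'\rfloor$ copies of $\Phi$, and append zero rows
to reach row size $m$. The column weight is unchanged. The isometry bounds persist, since each
part of a $k$-sparse vector is $k$-sparse. The number of columns is at least
$c_Kz^{\alpha/8}m/2$. As $z$ is at least a fixed positive power of $m$ and $1/d<m^{-1/3}$, the
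theorem holds for sufficiently small $c$. All steps, including the searches for the primes and
irreducible polynomials, take time polynomial in $m$.
\end{proof}

\noindent\textbf{Remark-2:} Let $k\le m^{2/3-\varepsilon}$, and apply the theorem with
$\varepsilon/2$ and $d=5k$. For large $m$ we get $\delta_{2k}<2/5+m^{-c}<\sqrt2-1$. So $\ell_1$
minimization recovers every $k$-sparse vector from a matrix with $5k$ entries $\pm1$ per column.

\section{Optimality among ternary matrices}

Lower bounds on the column weight of RIP matrices were proved by Chandar \cite{Chandar} and by
Nelson and Nguyen \cite{NN}. We use Chandar's device of examining one heavily used row, and keep
track of the constant.

\begin{theorem}\label{thm:lower}
Every ternary $m\times M$ matrix of column weight $d$ with $M\ge m$ satisfies
\[
\delta_k\ge\Bigl(1-\frac mM\Bigr)\frac{k-1}d\qquad(2\le k\le Md/m).
\]
\end{theorem}

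\begin{proof}
Some row has $s\ge Md/m$ nonzero entries. Change the signs of columns so that these entries
equal $1$. Delete this row from the corresponding columns to get vectors $v_1,\dots,v_s$ of
squared norm $d-1$. Since $\|\sum_iv_i\|^2\ge0$, the average of $\langle v_i,v_j\rangle$ over
$i\ne j$ is at least $-(d-1)/(s-1)$. So the indicator vector $x$ of some $k$ of these columns
satisfies
\[
\frac{\|\Phi x\|^2}{d\|x\|^2}\ge\frac1{dk}\Bigl(k^2+k(d-1)-k(k-1)\frac{d-1}{s-1}\Bigr)
=1+\frac{k-1}d\Bigl(1-\frac{d-1}{s-1}\Bigr).
\]
Finally, $(d-1)/(s-1)\le d/s\le m/M$.
\end{proof}

Thus the matrices of Theorem \ref{thm:main} satisfy $|\delta_k-(k-1)/d|\le m^{-c}$ for all
$k\le d$ simultaneously.

\begin{corollary}\label{cor}
Fix $\varepsilon>0$ and $0<\delta<1$. There is $c>0$ such that the following holds as
$m\to\infty$, uniformly for $2\le k\le m^{2/3-\varepsilon}$. Among ternary matrices of constant
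column weight with $m$ rows, at least $m^{1+c}$ columns and $\delta_k\le\delta$, the least column
weight is
\[
(1+o(1))\,\frac{k-1}{\delta}+O(1),
\]
and a deterministic polynomial-time construction attains this asymptotic value.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:main} with $\varepsilon/2$ and
$d=\lceil(k-1)/(\delta-m^{-c})\rceil\ge k$. For the lower bound, apply Theorem \ref{thm:lower}.
Its hypothesis $k\le Md/m$ must hold, since otherwise
$\delta_k\ge\delta_{3d}\ge2(1-m/M)>1$.
\end{proof}

\noindent\textbf{Remark-3:} The signs are necessary. In a binary matrix of column weight $d$
with $M>2m$, the average overlap of two distinct columns is at least
$(Md^2/m-d)/(M-1)\ge d^2/(2m)$. Averaging over sets of $k$ columns gives
$\delta_k\ge(k-1)d/(2m)$. So Theorem \ref{thm:main} has no binary analogue for $d\ge2\sqrt m$.

\section{Concluding remarks}

For column weights up to $m^{2/3-\varepsilon}$ and $m^{1+c}$ columns, we have determined
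asymptotically the best restricted isometry constants of ternary matrices, and attained them
deterministically for every large row size. The constants $c$ and $m_0$ given by the proof are
far from practical. The exponent $2/3$ matches that of \cite{KM} and does not exceed it, and
below the square-root barrier the matrices of \cite{DeVore,SNSJ} can have many more columns than
ours. It would be interesting to keep the optimal density with a larger exponent, or with an
arbitrary polynomial number of columns.

\end{document}
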